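# A UNIVERSAL LOWER BOUND FOR THE ERROR OF SAMPLE AUTOCOVARIANCE MATRICES OF STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sample autocovariance matrix is known to be inconsistent in operator norm for weakly dependent time series. We show that it is inconsistent for every strictly stationary process with mean zero and finite positive variance. For every such process, the upper limit of the expected error is at least an absolute constant times the error of the zero matrix. If the process has a spectral density, the same holds for the lower limit. Consistency fails along every subsequence of sample sizes whenever the spectral measure is not purely singular. Filtered Rudin–Shapiro processes attain the bound up to a constant factor. The subsequence result has no analogue in the normalized Frobenius norm: we construct a bounded process with a smooth spectral density for which that error tends to zero along a subsequence. For purely singular spectra, operator norm consistency along a subsequence is left open.

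*Key words and phrases:* Covariance matrix, flat polynomial, inconsistency, periodogram, stationary process, Toeplitz matrix.

## 1. Introduction

The banded and tapered estimators of Wu and Pourahmadi (2009) and McMurry and Politis (2010) were introduced because the plug-in estimator fails. Let $\{X_t\}$ be a real, strictly stationary process with mean zero and autocovariances $\gamma_k$, where $0<\gamma_0<\infty$. Put

$$\hat\gamma_k=\frac1n\sum_{t=1}^{n-|k|}X_tX_{t+|k|},\qquad \hat\Sigma_n=(\hat\gamma_{i-j})_{1\le i,j\le n},\qquad \Sigma_n=(\gamma_{i-j})_{1\le i,j\le n},\tag{1.1}$$

and let $\rho_n=\rho(\hat\Sigma_n-\Sigma_n)$, where $\rho$ is the operator norm.

Theorem 1 of Wu and Pourahmadi (2009) shows that $\rho_n\not\to0$ in probability for causal functions of iid variables with summable martingale projections and positive long-run variance. Xiao and Wu (2012, Theorem 2) proved that $\rho_n$ has order $\log n$, assuming more than two moments, a decay rate for the physical dependence measures, and a spectral density bounded away from zero. For linear processes, Basak, Bose and Sen (2014) showed that the inconsistency is also visible in the limiting eigenvalue distribution.

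In these settings the Fourier sums of the data are approximately Gaussian. This remains true at almost every frequency for regular ergodic processes (Peligrad and Wu (2010)), but it fails for general stationary processes. Nor does a single sample present an evident obstruction. The ultraflat polynomials of Kahane (1980) give complex sequences of modulus one whose sample autocovariance matrices approach the identity in operator norm. One may therefore ask whether some stationary process produces equally accurate samples.

We show that none does. There is an absolute constant $c_1>0$ such that every process as above satisfies

$$\limsup_{n\to\infty}\mathrm E\,\rho_n\ \ge\ c_1\sup_n\rho(\Sigma_n).\tag{1.2}$$

When a spectral density exists, the upper limit can be replaced by the lower limit. We know of no earlier lower bound that is free of dependence assumptions. At this level of generality the error need not diverge, and (1.2) is sharp up to the value of $c_1$.

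The hard part is the lower limit. Comparing the sample sizes $n$, $2n$ and $3n$ gives a contradiction in mean square. At a single sample size, however, all but $o(n)$ eigenvalues of $\hat\Sigma_n-\Sigma_n$ may be small. We therefore slide one window of length $n$ along the data. If most positions gave accurate estimates, the Fourier partial sums at a suitable frequency would have to make a jump, and that jump could be confined to ever shorter time intervals. A finite variance rules this out.

Section 2 gives the lower bounds. Section 3 proves the deterministic lemma behind them, and Section 4 constructs the example for the Frobenius norm.

## 2. Main Results

The assumptions preceding (1.1) are in force throughout, and ergodicity is not assumed. The letter $C$ denotes an absolute constant.

Let $m$ be normalized Lebesgue measure on the unit circle $\mathbb T$. For a finite real measure $\nu$ on $\mathbb T$, let $T_n(\nu)=(\int z^{j-k}d\nu)_{1\le j,k\le n}$. Then $\rho(T_n(\nu))$ is the supremum of $|\int|v|^2d\nu|$ over polynomials $v$ of degree less than $n$ with $\int|v|^2dm=1$. If $\mu$ is the spectral measure of the process, then

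$$\Sigma_n=T_n(\mu),\qquad \hat\Sigma_n=T_n(I_nm),\qquad I_n(z)=\frac1n\Big|\sum_{t=1}^nX_tz^t\Big|^2 .$$

Let $g$ be the density, with respect to $m$, of the absolutely continuous part of $\mu$, and let $g^*=\operatorname{ess\,sup}g\in[0,\infty]$. If a spectral density $f$ exists, then $g=2\pi f$ and $\rho(\Sigma_n)\le g^*$.

Two examples limit what a general lower bound can say.

**Example 1.** The Rudin–Shapiro signs $r_k$ (Rudin (1959)) satisfy $|\sum_{k\in J}r_kz^k|^2\le10|J|$ for every integer interval $J$ and every $z\in\mathbb T$ (Balister (2019)). Their empirical autocorrelations at nonzero lags tend to zero (Queffélec (2010)). Björklund (2026) used these properties to construct a counterexample to a Fourier central limit theorem.

Shift the sequence by a uniform element of $\{1,\ldots,N\}$, take a weak limit point as $N\to\infty$, and multiply by an independent random sign. The result is a stationary white noise $\{R_t\}$ with $I_n\le10$. Thus $\rho_n\le9$ almost surely for every $n$.

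More generally, let $X_t=\sum_jh_jR_{t-j}$ with $\sum|h_j|<\infty$. Its Fourier sum differs from $(\sum_jh_jz^j)\sum_{t=1}^nR_tz^t$ by at most $C\sum_j|h_j|\min(|j|,n)^{1/2}=o(\sqrt n)$. Since $\hat\Sigma_n$ and $\Sigma_n$ are nonnegative definite, $\rho_n\le(10+o(1))g^*$, with a nonrandom $o(1)$.

**Example 2.** Fix $N$. Let $X_t=\sqrt N\,\xi_t\mathbf 1\{t\equiv V \bmod N\}$, where the $\xi_t$ are iid symmetric signs and $V$ is an independent uniform residue. Then $\hat\Sigma_N=\Sigma_N$ exactly. Hence no positive lower bound at one fixed sample size can hold for all processes of unit variance.

Our first result uses only the first column of the error matrix. Put

$$e_n=\Big\{\sum_{k=0}^{n-1}(\hat\gamma_k-\gamma_k)^2\Big\}^{1/2}\le\rho_n .$$

**Theorem 1.** (i) *For every $n\ge1$,*

$$\max(\mathrm E\,e_n,\ \mathrm E\,e_{2n},\ \mathrm E\,e_{3n})\ \ge\ \frac1{34}\Big(\sum_{|k|<n}\gamma_k^2\Big)^{1/2}.\tag{2.1}$$

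(ii) *Neither $e_n$ nor $\rho_n$ converges to zero in probability.*

**Proof.** Write $s_n(z)=\sum_{|k|<n}\gamma_kz^k$, and let $\|\cdot\|$ be the norm of $L^2(m)$. Then $\|I_n-s_n\|\le\sqrt2e_n$. For $j=1,2,3$ and $J\subset\{1,2,3\}$ put

$$Z_j(z)=n^{-1/2}\sum_{(j-1)n<t\le jn}X_tz^t,\qquad \Delta_J=\Big|\sum_{j\in J}Z_j\Big|^2-|J|s_n .$$

The matrix $\Gamma=(\operatorname{Re}Z_j\bar Z_k)$ is the Gram matrix of three vectors in the plane, so it is singular. Its diagonal entries are $s_n+\Delta_j$, and

$$2\Gamma_{12}=\Delta_{12}-\Delta_1-\Delta_2,\quad 2\Gamma_{23}=\Delta_{23}-\Delta_2-\Delta_3,\quad 2\Gamma_{13}=\Delta_{123}-\Delta_{12}-\Delta_{23}+\Delta_2 .$$

Since $-s_n$ is an eigenvalue of $\Gamma-s_n\mathrm I_3$,

$$|s_n|\le|\Delta_1|+|\Delta_2|+|\Delta_3|+|\Gamma_{12}|+|\Gamma_{23}|+|\Gamma_{13}|.\tag{2.2}$$

(i) Let $e$ be the left side of (2.1). At sample size $N$ the bias of $\hat\gamma_k$ is $-|k|\gamma_k/N$. Jensen's inequality therefore gives $\|s_{jn}-s_n\|\le j\sqrt2e$ for $j=2,3$. By stationarity, $\mathrm E\|\Delta_J\|$ is at most $\sqrt2e$, $6\sqrt2e$ and $12\sqrt2e$ for intervals $J$ of length $1$, $2$ and $3$, respectively. Now (2.2) yields $\|s_n\|\le23.5\sqrt2\,e\le34e$.

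(ii) Suppose that $e_n\to0$ in probability. We claim that $a_n:=\sum_{n\le k<2n}\gamma_k^2\to0$. If so, all the $\Delta_J$ used above satisfy $\|\Delta_J\|=o_p(1)$, and (2.2) contradicts $\|s_n\|\ge\gamma_0$.

Assume that $a_n\ge a>0$ along a subsequence. Call an estimate of $\gamma_k$ accurate if its error is at most $|\gamma_k|/12$. Independently of the data, draw $k\in[n,2n)$ with probabilities $\gamma_k^2/a_n$. At any fixed sample size $N\ge2n$, the probability that $\hat\gamma_k$ is inaccurate is at most

$$\pi_n=\sup_{N\ge2n}\mathrm E\min(1,144e_N^2/a)\to0 .$$

Now draw $N$ independently and uniformly from the integers in $[2n,3n)$, and let $M=2N-k$. Estimate $\gamma_k$ from each of the samples indexed by $(0,M]$, $(0,N]$ and $(N-k,2N-k]$. The three estimates satisfy

$$M\hat\gamma_k^{(1)}=N\hat\gamma_k^{(2)}+N\hat\gamma_k^{(3)}.$$

Given $k$, the variable $M$ takes each value in $[2n,5n)$ with probability at most $1/n$. Hence all three estimates are accurate with probability at least $1-5\pi_n$, which is eventually positive. On that event the identity gives $M/(2N)\ge11/13$. But $M/(2N)=1-k/(2N)<5/6$, a contradiction. ∎

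To treat one sample size at a time, we need a deterministic lemma. For $H\ge1$ and integers $h\ge1$, define

$$r=1-\frac1H,\qquad p_H(z)=\frac{1-r^2}{|1-rz|^2},\qquad D_h(z)=\sum_{j=0}^{h-1}z^j .$$

On $\mathbb T$ we have $|1-z|/2\le|1-rz|\le|1-z|+1/H$, and therefore

$$|1-z|^2p_H\le8/H,\qquad |D_h|^2\le9hp_h.\tag{2.3}$$

Given complex numbers $x_1,\ldots,x_{5n}$, write

$$U(t)=\sum_{s=1}^tx_s,\qquad Q_t(z)=\sum_{j=0}^{n-1}x_{t+1+j}z^j .$$

**Lemma 1.** *There is an absolute constant $\varepsilon\in(0,1/10)$ with the following property. No integers $1\le H_0\le\varepsilon n$, complex numbers $x_1,\ldots,x_{5n}$, finite positive measure $\mu$ on $\mathbb T$, and sets of integers $G^*\subset G\subset[0,4n]$ satisfy all four of these conditions.*

(A1) *$H_0\max_s|x_s|\le\varepsilon$, and $\int p_H\,d|\mu-m|\le\varepsilon$ for all $H\ge H_0$.*

(A2) *$\rho(T_n(|Q_t|^2m-\mu))\le\varepsilon$ for all $t\in G$.*

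(A3) *At most $\varepsilon n$ integers of $[0,4n]$ lie outside $G^*$. Every integer interval $J\subset[0,4n]$ that meets $G^*$ satisfies $|J\setminus G|\le\varepsilon|J|$.*

(A4) *$|U(b)-U(a)|\le\varepsilon$ whenever $0\le a<b\le4n$ and $G^*\cap(a,b)=\emptyset$.*

The proof is in Section 3. The lemma yields our main result.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every process with $g^*>0$ and every $0<\lambda<g^*$,*

$$\liminf_{n\to\infty}\mathrm P(\rho_n>c_0\lambda)\ge c_0.\tag{2.4}$$

**Proof.** Take $\varepsilon$ from Lemma 1. Let $\delta\in(0,\varepsilon)$ be a small absolute constant, fixed below, and put $c_0=\delta\varepsilon/50$. Suppose that (2.4) fails. We construct objects satisfying (A1)–(A4).

*An arc of frequencies.* By the differentiation theorem for measures, there is a $\xi\in\mathbb T$ with $\lambda<g(\xi)<\infty$ at which $|\mu-g(\xi)m|$ has derivative zero. Rescale the process so that $g(\xi)=1$. Then $\mathrm P(\rho_n>c_0)<c_0$ for infinitely many $n$, and we consider only those $n$.

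Let $q(z)=k^{-1/2}D_k(\bar\xi z)=\sum_jq_jz^j$. Let $\Omega$ be the arc of angular radius $1/k$ about $\xi$, on which $|q|^2\ge k/2$. By (2.3) and Fatou's theorem on Poisson integrals, we can fix $k$ so large that $\int|q|^2d\mu\le2$ and $|g-1|<\varepsilon/2$ on two thirds of $\Omega$. The Poisson integral of $|\mu-m|$ converges radially to $|g-1|$ almost everywhere. Hence there are an integer $H_0$ and a set $\Omega'\subset\Omega$, with $m(\Omega')\ge1/(2\pi k)$, such that

$$\int p_H(\bar wz)\,d|\mu-m|(z)\le\varepsilon\qquad(w\in\Omega',\ H\ge H_0).\tag{2.5}$$

*A realization.* Put $Y_s=\sum_jq_jX_{s-j}$, so that $\mathrm E|Y_s|^2\le2$. The ergodic theorem gives a shift-invariant variable $\eta\ge0$ with $\mathrm E\eta\le2$, and an integer $L\ge2$, such that $\mathrm E\,|L^{-1}\sum_{s=1}^L|Y_s|^2-\eta|\le\delta$. Cover $(0,4n]$ by consecutive blocks $B$ of length $L$, and put $R=\sum_B|\sum_{s\in B}(|Y_s|^2-\eta)|$. For large $n$, $\mathrm ER\le5\delta n$.

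Let $G$ be the set of $t\in[0,4n]$ for which the matrix computed from $X_{t+1},\ldots,X_{t+n}$ is within $c_0$ of $\Sigma_n$. By Markov's inequality and $\mathrm EX_0^2<\infty$, there is a sequence $\delta_n\to0$ such that, for large $n$, each of the following fails with probability at most $1/5$:

$$\eta\le10,\qquad R\le25\delta n,\qquad |[0,4n]\setminus G|\le25c_0n,\qquad \max_{-k<s\le5n}|X_s|\le\delta_n\sqrt n .$$

Fix a realization satisfying all four.

Let $G^*$ consist of those $t\in[0,4n]$ for which every integer interval $J\subset[0,4n]$ containing $t$ has $|J\setminus G|\le\varepsilon|J|$. Then $G^*\subset G$. A finite union of intervals has a subcover with overlap at most two, so $|[0,4n]\setminus G^*|\le50c_0n/\varepsilon=\delta n$. This gives (A3).

*A frequency.* Cut $(0,4n]$ at the points of $G^*$, and call a resulting piece $(a,b]$ long if $b-a\ge L$. The long pieces have total length at most $2\delta n$. The blocks meeting them have total length at most $6\delta n$. The sum of $|Y_s|^2$ over the long pieces is thus at most $6\delta n\eta+R\le85\delta n$.

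The Carleson–Hunt inequality (Hunt (1968)) states that

$$\int\max_{a<t\le b}\Big|\sum_{a<s\le t}Y_sz^s\Big|^2dm\le C\sum_{a<s\le b}|Y_s|^2 .$$

Summing over the long pieces, we find a $w\in\Omega'$ at which all the integrands are at most $C\delta nk$. Set $x_s=X_sw^s/\sqrt n$. We have $|q(w)|^2\ge k/2$ and

$$\Big|\sum_{a<s\le t}Y_sw^s-q(w)\sum_{a<s\le t}X_sw^s\Big|\le2k^{3/2}\delta_n\sqrt n .$$

It follows that $|U(t)-U(a)|\le C\sqrt\delta+o(1)$ throughout each long piece. On the other pieces, $|U(t)-U(a)|\le L\delta_n$. So (A4) holds if $\delta$ is a sufficiently small absolute constant and $n$ is large.

Finally, replace $\mu$ by its image under $z\mapsto\bar wz$. Then (A1) follows from (2.5) and $\delta_n\to0$. Rotation preserves $\rho(T_n(\cdot))$, so (A2) follows from the definition of $G$. This contradicts Lemma 1. ∎

**Corollary 1.** *Inequality (1.2) holds with $c_1=c_0^2$. If the process has a spectral density, it holds with $\liminf$ in place of $\limsup$.*

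**Proof.** If $\mu$ is absolutely continuous, Theorem 2 gives $\liminf\mathrm E\rho_n\ge c_0^2g^*\ge c_0^2\sup_n\rho(\Sigma_n)$. Otherwise $\sum_k\gamma_k^2=\infty$, and (2.1) gives $\limsup\mathrm E\rho_n=\infty$. ∎

By Example 1, the orders of magnitude in Theorem 2 and Corollary 1 cannot be increased.

## 3. Sliding Windows and the Proof of Lemma 1

Suppose that (A1)–(A4) can be satisfied for a sequence of values $\varepsilon\to0$. All limits in this section are taken along that sequence, and we pass to subsequences freely. Times and scales may depend on $\varepsilon$.

Let $\omega_H=p_Hm$, and let $\|\cdot\|_H$ be the norm of $L^2(\omega_H)$. For polynomials $v$ we have $\int v\,d\omega_H=v(r)$, where $r=1-1/H$. Define

$$A_t(H)=\int Q_t\,d\omega_H,\qquad B_t(H)=\int Q_t\bar z^n\,d\omega_H,\qquad N_t(H)=\|Q_t-A_t(H)-B_t(H)z^n\|_H .$$

Thus $A_t$ and $B_t$ are exponentially weighted sums, on the time scale $H$, at the two ends of the window. We also use the polynomial $Q_t^*(z)=z^n\overline{Q_t(1/\bar z)}$, which equals $z^n\bar Q_t$ on $\mathbb T$.

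### 3.1. Estimates for accurate windows

Condition (A2) does not directly bound $|Q_t|^2-1$ pointwise. The next lemma identifies the one term that may remain.

**Lemma 2.** *For $t\in G$ and $H_0\le H\le n$ there are numbers $\beta_t(H)$ with the following properties.*

(i) *$|\beta_t(H)-\beta_t(H')|\le C\varepsilon|\log(H/H')|$.*

(ii) *$|Q_t|^2-1-2\operatorname{Re}(\beta_t(H)z^n)\to0$ in $\omega_H$-measure.*

(iii) *If $H=o(n)$, then $\beta_t(H)=O(1)$, $\|Q_t\|_H\to1$, and $|Q_t|^2$ is uniformly integrable under $\omega_H$. Moreover, at the scale $H$,*

$$\beta_t=\bar A_tB_t+o(1),\qquad N_t^2=1-|A_t|^2-|B_t|^2+o(1).\tag{3.1}$$

**Proof.** The Toeplitz matrix $T_n(|Q_t|^2m-\mu+\varepsilon m)$ has eigenvalues in $[0,2\varepsilon]$. By the Carathéodory–Toeplitz theorem (Grenander and Szegő (1958)), a nonnegative definite Toeplitz matrix equals $T_n(\kappa)$ for some positive measure $\kappa$. Choose such a $\kappa$ for this matrix.

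Testing with rotations of $D_n$ shows that arcs of angular radius $1/n$ have $\kappa$-measure at most $4\varepsilon/n$. Since $H\le n$, the kernel $p_H$ varies by a bounded factor on such arcs. Thus $\nu=\mu-m+\kappa-\varepsilon m$ satisfies

$$\int p_H\,d|\nu|\le C\varepsilon\qquad(H_0\le H\le n).\tag{3.2}$$

The Fourier coefficients of $\nu$ of orders $|k|<n$ are those of $|Q_t|^2-1$. Write $\Pi$ for the Poisson integral. For $|w|<1$,

$$\Pi[|Q_t|^2](w)=1+\Pi[\nu](w)-2\operatorname{Re}(w^n\Phi(w)),\qquad \Phi(w)=\int\frac{\bar z^n\,d\nu(z)}{1-w\bar z}.\tag{3.3}$$

Set $\beta_t(H)=-\Phi(r)$. By (3.2), $|\Phi'(r)|\le C\varepsilon H$, which gives (i).

The map $b(z)=(z-r)/(1-rz)$ carries $\omega_H$ to $m$, and direct calculation gives

$$\Phi(w)-\Phi(r)=\int\Big\{\frac1{1-b(w)\overline{b(z)}}-1\Big\}p_H(z)\bar z^n\,d\nu(z).$$

Kolmogorov's inequality says that the boundary values of the Cauchy transform of a complex measure of total variation $a$ exceed $y$ in modulus on a set of $m$-measure at most $Ca/y$ (Cima, Matheson and Ross (2006, Chap. 3)). Hence

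$$\omega_H\{|\Phi-\Phi(r)|>y\}\le C\varepsilon/y .$$

By (3.2), the radial limit of $\Pi[\nu]$ has $L^1(\omega_H)$ norm at most $C\varepsilon$. Taking radial limits in (3.3) proves (ii).

If $H=o(n)$, then $r^n\to0$, so $z^n$ is asymptotically uniform under $\omega_H$. Since $|Q_t|^2\ge0$, (ii) forces $|\beta_t|\le1/2+o(1)$. Then (3.3) at $w=r$ gives $\|Q_t\|_H\to1$. The function in (ii) is uniformly bounded below and its integral tends to zero, so it converges to zero in $L^1(\omega_H)$. This gives uniform integrability, and also

$$A_t\bar B_t=(Q_tQ_t^*)(r)=\int|Q_t|^2z^n\,d\omega_H=\bar\beta_t+o(1).$$

The formula for $N_t$ holds because $1$ and $z^n$ are asymptotically orthogonal. ∎

We next bound the path $U$. Let $t\in G$ and $H_0\le h\le n$. By (A1), (A2) and (2.3),

$$\int|Q_tD_h|^2dm\le(1+10\varepsilon)h\le2h .$$

The coefficients of $Q_tD_h$ are moving sums, truncated at the ends of the window. Therefore

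$$\sum_{s=t}^{t+n-h}|U(s+h)-U(s)|^2\le2h,\tag{3.4}$$

$$\sum_{j=1}^h|U(t+j)-U(t)|^2\le2h,\qquad \sum_{j=1}^h|U(t+n)-U(t+n-j)|^2\le2h.\tag{3.5}$$

By (A1), (3.5) also holds for $h<H_0$. Its two bounds at $h=n$ give $|Q_t(1)|\le C$. Summation by parts yields

$$Q_t(z)=(1-z)\sum_{j=1}^n\{U(t+j)-U(t)\}z^{j-1}+z^nQ_t(1).\tag{3.6}$$

Evaluate this at $z=1-1/h$, and bound the tail in blocks of length $h$ by (3.5) and Schwarz's inequality. For positive integers $K$ with $Kh\le n$, we obtain

$$\Big|A_t(h)-\frac1h\sum_{j=1}^{Kh}\Big(1-\frac1h\Big)^{j-1}\{U(t+j)-U(t)\}\Big|\le Ce^{-K/2}.\tag{3.7}$$

**Lemma 3.** (i) *If $t\in G$, $H_0\le h=o(L)$ and $L\le n/2$, then $L^{-1}\sum_{s\in G\cap[t,t+L]}|A_s(h)|\to0$.*

(ii) *Let $H_0\le H=o(n)$, and let $s,t\in G$ with $|t-s|=o(H)$. Then $\sigma=U(t)-U(s)$ and $\sigma'=U(t+n)-U(s+n)$ are bounded, and*

$$\|Q_t-(Q_s-\sigma+\sigma'z^n)\|_H\to0.\tag{3.8}$$

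*Consequently, at the scale $H$,*

$$A_t=A_s-\sigma+o(1),\qquad B_t=B_s+\sigma'+o(1),\qquad N_t=N_s+o(1).\tag{3.9}$$

**Proof.** (i) Fix $K$. By (3.4) and (A1), for $j\le Kh$ the average of $|U(s+j)-U(s)|$ over $s\in[t,t+L]$ is at most $\varepsilon+(2Kh/L)^{1/2}=o(1)$. Apply (3.7) at each $s\in G$, and then let $K\to\infty$.

(ii) By symmetry we may assume that $k=t-s>0$. For $1\le j\le k$,

$$\sigma=\{U(t+j)-U(s)\}-\{U(t+j)-U(t)\}.$$

Averaging over $j$ and using (3.5) at $s$ and $t$ gives $|\sigma|\le C$. The right ends of the two windows give $|\sigma'|\le C$ in the same way.

We have $z^kQ_t=Q_s-S+z^nS'$, where

$$S=\sigma+(1-z)\sum_{j=1}^k\{U(s+j)-U(t)\}z^{j-1},$$

$$S'=\sigma'+(1-z)\sum_{j=1}^k\{U(s+n+j)-U(t+n)\}z^{j-1}.$$

By (2.3) and (3.5), $\|S-\sigma\|_H^2+\|S'-\sigma'\|_H^2\le Ck/H\to0$. Also $z^k\to1$ in $\omega_H$-measure, so $\|z^kQ_t-Q_t\|_H\to0$ by uniform integrability. This proves (3.8), and (3.9) follows. ∎

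### 3.2. Jumps of the partial sums

Call $(t,t')$ a *jump* if

$$t\in G^*,\qquad t'\in G,\qquad 0<t<t',\qquad |U(t')-U(t)|\ge1/4 .$$

We use the following fact twice. If $F$ is entire, of exponential type, and of modulus one on $\mathbb R$, then

$$F(u)=We^{i\tau u},\qquad |W|=1,\quad\tau\in\mathbb R.\tag{3.10}$$

Indeed, $F(u)\overline{F(\bar u)}=1$, so $F$ has no zeros and Hadamard's factorization applies.

**Lemma 4.** *Along a subsequence there are jumps with $t\in[n,3n]$ and $t'-t=o(n)$.*

**Proof.** Let $h=\lceil\varepsilon n\rceil$. By (A3) and Lemma 3(i) with $L=\lfloor n/2\rfloor$, there is an $s\in G^*\cap[n,2n]$ with $s+n\in G$ and $A_s(h)\to0$. By (3.1), $\beta_s(h)\to0$. Since $\varepsilon\log(1/\varepsilon)\to0$, also $\beta_s(n)\to0$. Thus $|Q_s|\to1$ in $\omega_n$-measure.

By (3.5), the functions $V_n(y)=U(s+\lceil ny\rceil)-U(s)$ are bounded in $L^2[0,1]$. Pass to a subsequence on which $V_n\to V$ weakly and $Q_s(1)\to W$. By (3.6),

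$$Q_s(e^{iu/n})\to F(u):=-iu\int_0^1V(y)e^{iuy}dy+We^{iu}.$$

On each bounded range of real $u$, $p_n(e^{iu/n})/n$ is bounded away from zero. Hence $|F|=1$ on $\mathbb R$, and (3.10) holds. Uniqueness of Fourier transforms gives $\tau\in[0,1]$ and $V=W\mathbf 1_{(\tau,1]}$.

Fix a small $\delta>0$. If $\tau>0$, the average of $U(t)-U(s)$ over $t\in G^*$ with $(t-s)/n\in(\tau-\delta,\tau)$ tends to zero. Here the $o(n)$ points outside $G^*$ are negligible by Schwarz's inequality. If $\tau=0$, use the single point $t=s$ instead. Likewise, the average over $(\tau,\tau+\delta)$ tends to $W$, and if $\tau=1$ we use the single point $s+n$.

Since $|W|=1$, there is eventually a jump of length at most $2\delta n$ inside $[s,s+n]$. As $\delta$ is arbitrary, the lemma follows. ∎

The next lemma says that when $U$ moves appreciably between two nearby accurate windows, almost all of the norm $\|Q_s\|_H$ comes from the two ends of the window.

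**Lemma 5.** *Let $H_0\le H=o(n)$, and let $s,t\in G$ with $|t-s|=o(H)$. If $\beta_s(H)\to0$ and $|U(t)-U(s)|\ge1/8$, then $N_s(H)\to0$.*

**Proof.** It suffices to consider subsequences on which $A_s$, $B_s$, $\beta_t$, $\sigma$ and $\sigma'$ converge. Call the limits $A$, $B$, $\beta$, $\sigma$ and $\sigma'$, and note that $\sigma\ne0$. By (3.1), it is enough to show that $|A|=1$ or $|B|=1$.

Let $Z$ have law $\omega_H$, and define the random entire function $F_n(u)=Q_s(Ze^{iu/n})$. For $\operatorname{Im}u\ge0$, subharmonicity and Harnack's inequality give

$$\mathrm E|F_n(u)|^2\le\Pi[|Q_s|^2](re^{iu/n})=1+o(1),$$

uniformly on compact sets, because $1/n=o(1-r)$. Applying the same argument to $Q_s^*$ gives the bound $(1+o(1))e^{2|\operatorname{Im}u|}$ in the lower half-plane.

By the mean value inequality and Montel's theorem, $(F_n,Z^n)$ is tight for locally uniform convergence. Let $(F,\zeta)$ be a limit in law. Then $\mathrm E|F(u)|^2\le e^{2|u|}$. So $|F(u)|^2e^{-3|u|}$ is almost surely integrable over $\mathbb C$, and $F$ has exponential type.

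For fixed real $u$, the density of $Ze^{iu/n}$ is $(1+o(1))p_H$, uniformly on $\mathbb T$. Lemma 2(ii) and (3.8) therefore show that, almost surely, for all real $u$,

$$|F(u)|=1,\qquad |F(u)-\sigma+\sigma'\zeta e^{iu}|^2=1+2\operatorname{Re}(\beta\zeta e^{iu}).\tag{3.11}$$

In particular, (3.10) holds with random $W$ and $\tau$.

Integration against $\omega_H$ is multiplicative on polynomials. Applying this to $Q_s$ and $Q_s^*$, and using uniform integrability, we get

$$\mathrm E[F(u)^k]=A^k,\qquad \mathrm E[(F(u)\bar\zeta e^{-iu})^k]=B^k\qquad(k=1,2;\ u\in\mathbb R).$$

Averaging over $u\in[-T,T]$ and letting $T\to\infty$ yields

$$\mathrm E[W^k\mathbf 1_{\tau=0}]=A^k,\qquad \mathrm E[(W\bar\zeta)^k\mathbf 1_{\tau=1}]=B^k\qquad(k=1,2).\tag{3.12}$$

If $\tau\notin\{0,1\}$, the two sides of the second identity in (3.11) have mean values $1+|\sigma|^2+|\sigma'|^2$ and $1$ as functions of $u$. Since $\sigma\neq0$, we conclude that $\tau\in\{0,1\}$ almost surely.

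Suppose that $\pi_1=\mathrm P(\tau=1)>0$. On $\{\tau=1\}$, comparing coefficients of $e^{iu}$ in (3.11) shows that $W\bar\zeta$ equals the constant $w_1=-\sigma'-\beta/\bar\sigma$, so $|w_1|=1$. By (3.12), $\pi_1w_1^2=(\pi_1w_1)^2$. Hence $\pi_1=1$ and $|B|=1$.

Otherwise $\tau=0$ almost surely. Comparing mean values in (3.11) gives $2\operatorname{Re}(\bar\sigma W)=|\sigma|^2+|\sigma'|^2$. Since $\mathrm EW=A$, the variable $\bar\sigma(W-A)$ is purely imaginary. By (3.12), its square has expectation zero. Hence $W=A$ and $|A|=1$. ∎

**Proof of Lemma 1.** We use an extremal choice of the kind familiar from the rescaling lemma of Zalcman (1975). Put $d(t)=\min(t,4n-t)$, and choose a jump $(t,t')$ that minimizes $(t'-t)/d(t)$. Write $h=t'-t$.

Lemma 4 gives $h=o(d(t))$, and (A1) gives $h\ge H_0/(4\varepsilon)$. Choose integers $M\to\infty$ so slowly that $M\le1/(8\varepsilon)$ and $M^2h=o(d(t))$. Set

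$$H=M^2h,\qquad h'=\lfloor h/M\rfloor .$$

Then $H_0\le h'\le H=o(n)$. By Lemma 2(i), for every $s\in G$ the values of $\beta_s$ at $h'$, $h$ and $H$ differ by $o(1)$.

*Step 1: the defect $N_t(H)$ vanishes.* By (A3) and Lemma 3(i), some $s\in G\cap[t,t+Mh]$ has $A_s(h)\to0$. Hence $\beta_s(h)\to0$ and $\beta_s(H)\to0$. At least one of $U(t)$ and $U(t')$ differs from $U(s)$ by $1/8$ or more. Lemma 5 gives $N_s(H)\to0$. By (3.9) and (3.1), $N_t(H)\to0$ and

$$|A_v(H)|^2+|B_v(H)|^2\to1\qquad\text{whenever }v\in G,\ |v-t|=o(H).\tag{3.13}$$

*Step 2: a time at which the two ends balance.* By (2.3), the polynomial $\{Q_t-A_t(H)-B_t(H)z^n\}D_H$ has squared $L^2(m)$ norm $o(H)$. Its first and last $H$ coefficients give

$$\sum_{j=1}^H|U(t+j)-U(t)-A_t(H)|^2+\sum_{j=0}^{H-1}|U(t+n)-U(t+n-j)-B_t(H)|^2=o(H).$$

Choose integers $H_1\to\infty$ with $H_1=o(H)$ such that the left side is $o(H_1)$. Since $t\in G^*$, condition (A3) and (3.9) provide times $s_+\in G\cap(t,t+H_1]$ and $s_-\in G\cap[t-H_1,t]$ with

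$$A_{s_+}(H)\to0,\qquad B_{s_-}(H)\to0 .$$

By (3.13), $|A_{s_-}(H)|\to1$.

Now move from $s_-$ to $s_+$ through the points of $G^*$ between them. The quantity $|A_t(H)-U(v)+U(t)|$ goes from $1+o(1)$ to $o(1)$, and by (A4) it changes by at most $\varepsilon$ at each step. So at some $v\in G^*$ it equals $2^{-1/2}+o(1)$. By (3.9) and (3.13), both $|A_v(H)|$ and $|B_v(H)|$ tend to $2^{-1/2}$. Thus $|\beta_v(H)|\to1/2$.

*Step 3: a shorter jump.* It follows that $|\beta_v(h')|\to1/2$. By (3.1), $|A_v(h')|\ge1/2-o(1)$. For a large absolute constant $K$, (3.7) then gives, eventually,

$$\frac1{h'}\sum_{j=1}^{Kh'}\Big(1-\frac1{h'}\Big)^{j-1}|U(v+j)-U(v)|\ge0.4 .$$

The weights sum to at most one. By (A3), (3.5) and Schwarz's inequality, the terms with $v+j\notin G$ contribute at most $CK\sqrt\varepsilon$. Hence $(v,v+j)$ is a jump for some $j\le Kh'=o(h)$. Since $d(v)=(1+o(1))d(t)$, this contradicts the choice of $(t,t')$. ∎

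## 4. Consistency Along a Subsequence in the Frobenius Norm

Theorem 1 needs only $e_n$, and one might expect the same of Theorem 2. The next result shows otherwise. It builds on the near-flatness in mean square of polynomials with quadratic phases, which goes back to Littlewood (1961).

**Theorem 3.** *There are a bounded, strictly stationary process with mean zero and a nonzero, infinitely differentiable spectral density, and a sequence of sample sizes $n\to\infty$ along which, uniformly over realizations,*

$$\frac1n\operatorname{tr}\{(\hat\Sigma_n-\Sigma_n)^2\}\le2e_n^2\to0 .$$

**Proof.** Choose an irrational $\alpha$ whose continued fraction convergents $a_i/n_i$ satisfy $n_{i+1}\ge n_i^3$. Let $\Theta$ and $\Psi$ be independent and uniform on $[0,2\pi)$, and put

$$Z_t=\exp\{i(\pi\alpha t^2+\Theta t+\Psi)\}.$$

A unit time shift replaces $(\Theta,\Psi)$ by $(\Theta+2\pi\alpha,\Psi+\Theta+\pi\alpha)$, which has the same law modulo $2\pi$. So $\{Z_t\}$ is stationary, with $\mathrm EZ_t=\mathrm EZ_sZ_t=0$ and $\mathrm EZ_s\bar Z_t=\mathbf 1_{s=t}$.

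Take $n=n_i$, $a=a_i$ and $n'=n_{i-1}$. Then $|\alpha-a/n|\le n^{-4}$, $an'\equiv\pm1\pmod n$, and $n'/n\to0$. For $0<k<n$, let $j\in(-n/2,n/2]$ be congruent to $ak$ modulo $n$. Distinct $k$ give distinct nonzero $j$, and $k\equiv\pm n'j\pmod n$. Therefore

$$\frac1n\Big|\sum_{t=1}^{n-k}Z_{t+k}\bar Z_t\Big|=\frac{|\sin(\pi n'j^2/n)|}{n|\sin(\pi j/n)|}+O(n^{-2})\le\frac{\min(1,\pi j^2n'/n)}{2|j|}+O(n^{-2}).$$

By dominated convergence, the sum of the squares of these bounds tends to zero. Hence the periodogram $I_n^Z$ of $Z_1,\ldots,Z_n$ tends to $1$ in $L^2(m)$, uniformly in $(\Theta,\Psi)$.

To obtain a real process, let $h(z)=\sum_{j\in\mathbb Z}h_jz^j$ be a nonzero smooth function on $\mathbb T$ supported in the open upper half-circle. Set $X_t=2\operatorname{Re}\sum_jh_jZ_{t-j}$. This process is bounded and has $g(z)=|h(z)|^2+|h(\bar z)|^2$. Write $S(z)=\sum_{t=1}^nZ_tz^t$. Since $\sum_j|jh_j|<\infty$,

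$$\sum_{t=1}^nX_tz^t=h(z)S(z)+\overline{h(\bar z)S(\bar z)}+O(1),$$

uniformly in $z$ and in the realization. The first two terms have disjoint supports. Thus

$$I_n(z)=|h(z)|^2I_n^Z(z)+|h(\bar z)|^2I_n^Z(\bar z)+o(1)=g(z)+o(1)\quad\text{in }L^2(m),$$

and $e_n\to0$ by Parseval's identity. The trace bound follows by summing over the diagonals of the Toeplitz matrix. ∎

Along this subsequence, all but $o(n)$ eigenvalues of $\hat\Sigma_n-\Sigma_n$ tend to zero. By Theorem 2, the operator norm nevertheless stays away from zero with probability bounded below.

Two questions remain. The constant $c_0$ comes from a compactness argument, and we do not know its best value. Also, Theorem 2 does not cover purely singular spectral measures. For these, Theorem 1 excludes consistency and gives $\limsup\mathrm E\rho_n=\infty$, but it does not exclude consistency along a subsequence.
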